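# A short proof of the minimax rates for density estimation under multiplicative measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belomestny and Goldenshluger found the minimax rates for estimating a density at a point from data with multiplicative errors. One rate holds at positive points and another at the origin. We give a short self-contained proof of the upper and lower bounds in both cases, for the original estimators and with the dependence on the parameters of the class. The main simplification is in the lower bound at the origin. We build the null hypothesis from the error distribution, and a one-line monotonicity inequality then replaces the Mellin transform and contour integration. This removes a moment condition on the errors. We also close the gap between the two bounds at the origin in their dependence on the supremum of the density.

## 1. Introduction

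**Problem formulation and background.** Let $X$ and $\eta$ be independent positive random variables with densities $f$ and $g$, of which only $g$ is known. The data are $n$ independent copies $Y_1,\dots,Y_n$ of $Y=X\eta$, whose density is
$$
[f\star g](y)=\int_0^\infty f(y/t)\,g(t)\,\frac{dt}{t}=\int_0^\infty f(x)\,g(y/x)\,\frac{dx}{x}.
$$
The target is $f(x_0)$ for a fixed $x_0\ge0$. For an estimator $\hat f$ and a class $\Sigma$ of densities, write
$$
\mathcal R_n[\hat f;\Sigma]=\sup_{f\in\Sigma}\big[\mathbb E_f|\hat f(x_0)-f(x_0)|^2\big]^{1/2},\qquad \mathcal R_n^*[\Sigma]=\inf_{\hat f}\mathcal R_n[\hat f;\Sigma].
$$

Uniform $\eta$ gives the multiplicative censoring model of Vardi [8]. General errors were treated by Belomestny & Goldenshluger [1]. Their main result says that, over densities with $\beta$-Hölder smoothness near $x_0$, the minimax risk has the order
$$
n^{-\frac{\beta}{2\beta+2\gamma+1}}\quad\text{if }x_0>0,\qquad\qquad \big[(\ln n)^{q+\varkappa}/n\big]^{\frac{\beta}{2\beta+1+p}}\quad\text{if }x_0=0 .
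$$
Here $\gamma$ is the exponent of polynomial decay of the Mellin transform of $g$. The numbers $p,q$ are determined by $g(x)\asymp x^{-p}\ln^q(1/x)$ near zero, and $\varkappa=\mathbf 1\{p=0\}$. The result consists of Theorems 1, 2, 5 and 6 of [1], all stated for nonnegative variables.

Later work on pointwise estimation concerns $x_0>0$. Brenner Miguel, Comte & Johannes [2] estimate linear functionals over Mellin–Sobolev classes, and Johannes & Siebel [5] allow $g$ to be unknown. Dang, Hoang & Thai [3] extend the Hölder-class results to dependent data, and refer to the lemmas of [1] for the bias. We know of no proof of the bounds at zero other than the original one.

**Main contributions.** We prove all four bounds without using any result of [1].

The longest of the four proofs in [1] is that of the lower bound at zero. It writes the difference of the two data densities as a Mellin integral, shifts the contour, and uses asymptotics of the Gamma function. It then splits the $\chi^2$-integral at a point that has to be tuned. The contour shift requires $\mathbb E\eta^\epsilon<\infty$ for some $\epsilon>0$.

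Our proof uses none of these steps. Put $v(y)=\int_y^\infty g(t)\,dt/t$. Every nonincreasing density $f_0$ satisfies
$$
[f_0\star g](xy)\ \ge\ \int_y^\infty f_0(xy/t)\,g(t)\,\frac{dt}t\ \ge\ f_0(x)\,v(y),\qquad x,y>0. \tag{1.1}
$$
A perturbation of $f_0$ on $(0,h]$ changes the data density by at most a multiple of $v(\cdot/h)$. We give $f_0$ a tail that dominates $v$, and (1.1) then bounds the $\chi^2$-integrand pointwise. No moment of $\eta$ is needed.

The other three proofs keep the classical outline of [1], with fewer computations. The means of the estimators follow from Fubini's theorem. Both uses of the Faà di Bruno formula disappear, because we never differentiate a composition with $f$ or with a bump function. The variance at zero follows from scaling and a submultiplicative weight, which also gives the sharp dependence on the bound for $f$.

Several ingredients are borrowed. The estimators are those of [1], and the one at zero uses the finite-difference kernels of [6]. The Cauchy-type null hypothesis and band-limited perturbation at $x_0>0$ are those of [1], in the tradition of Fan [4]. The variance bound through $\sup_x xg(x)$ appears in [2, Proposition 2.4]. We do not revisit the two supplementary upper bounds of [1], which concern moment constraints and super-smooth errors.

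**Organization of the paper.** Section 2 collects the tools. Sections 3 and 4 state the bounds for $x_0>0$ and $x_0=0$ and compare them with the statements in [1]. The theorems are proved in Section 5 and two short lemmas in Section 6.

## 2. Preliminaries

Constants implied by $\lesssim$ and $\gtrsim$ depend only on $\beta$, $g$ and the kernel. In Theorem 2 and its proof they may also depend on $r$. They never depend on $n,h,A,M$ or $x_0$. We often use the fact that $u\mapsto u\star g$ commutes with dilations.

**Functional classes.** Let $\ell$ be the largest integer strictly less than $\beta>0$. For an interval $I$, let $|u|_I$ be the least $A$ such that
$$
|u^{(k)}(x)|\le A\quad(1\le k\le\ell),\qquad |u^{(\ell)}(x)-u^{(\ell)}(x')|\le A|x-x'|^{\beta-\ell},\qquad x,x'\in I.
$$
This seminorm vanishes on constants. The classes of [1] are the following.

- For $x_0>0$ and $r>1$, the class $\mathscr H_{x_0,r}(A,\beta)$ consists of the densities with $|f|_{[x_0/r,\,rx_0]}\le A$.
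- For $r>0$, the class $\bar{\mathscr H}_r(A,\beta,M)$ consists of the densities with $f\le M$ and $|f|_{(0,r]}\le A$. Here $f(0)=f(0+)$.

For $0<\varepsilon\le1$,
$$
|u^{(k)}|\le B\varepsilon^{-k}\ \text{ on } I\ \text{ for }0\le k\le \ell+1\quad\Longrightarrow\quad |u|_I\le 2B\varepsilon^{-\beta}, \tag{2.1}
$$
because $|u^{(\ell)}(x)-u^{(\ell)}(x')|\le 2B\varepsilon^{-\ell}\min\{1,|x-x'|/\varepsilon\}$.

**The Mellin transform.** Put $\widetilde g(z)=\mathbb E\,\eta^{z-1}$. For real $s$ and $a\in L_1(\mathbb R)$ define
$$
T_sa(x)=\frac1{2\pi}\int_{-\infty}^\infty a(\omega)\,x^{-s-i\omega}\,d\omega,\qquad x>0 .
$$
Below we always have $a(-\omega)=\overline{a(\omega)}$, so $T_sa$ is real. Fubini's theorem gives
$$
\mathbb E\,T_sa(x\eta)=T_s\big[a\,\widetilde g(1-s-i\,\cdot)\big](x),\qquad (T_1a)\star g=T_1\big[a\,\widetilde g(1+i\,\cdot)\big], \tag{2.2}
$$
the first identity provided $\mathbb E\eta^{-s}<\infty$. If the weak derivative $a^{(l)}$ of order $l\ge0$ lies in $L_2$, then Plancherel's theorem in the variable $\ln x$ gives
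$$
\int_0^\infty [T_sa(x)]^2\,x^{2s-1}(\ln x)^{2l}\,dx=\frac1{2\pi}\int_{-\infty}^\infty|a^{(l)}(\omega)|^2\,d\omega . \tag{2.3}
$$

**Two hypotheses.** The lower bounds use a standard form of Le Cam's method (cf. [7, Chapter 2]). We set $0/0=0$.

**Lemma 1.** *Suppose that $f$ and $f+\Delta$ belong to $\Sigma$ and that*
$$
\chi^2:=\int_0^\infty\frac{[\Delta\star g]^2(y)}{[f\star g](y)}\,dy\le\frac1n .
$$
*Then $\mathcal R_n^*[\Sigma]\ge|\Delta(x_0)|/3$.*

## 3. Estimation away from zero

### 3.1. Construction of the estimator

We keep the labels of the assumptions in [1]. The first is written in an equivalent form.

**[G1]** There are $\gamma,B_1,B_2>0$ with $B_1\le(1+|\omega|)^\gamma\,|\widetilde g(1+i\omega)|\le B_2$ for all $\omega\in\mathbb R$.

Let $K$ be supported in $[-1,1]$ and have $N>\gamma+1$ continuous derivatives on $\mathbb R$. Assume that $\int K=1$ and $\int t^kK(t)\,dt=0$ for $1\le k\le m$, where $m\ge\ell+1$. With $\widehat K(\omega)=\int K(t)e^{i\omega t}dt$, the estimator of [1] is
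$$
\hat f_h(x_0)=\frac1{nx_0}\sum_{k=1}^nL_h\Big(\frac{Y_k}{x_0}\Big),\qquad L_h=T_0\Big[\frac{\widehat K(h\,\cdot)}{\widetilde g(1-i\,\cdot)}\Big].
$$
It is well defined because $|\widehat K(\omega)|\lesssim(1+|\omega|)^{-N}$. The opposite sign convention in $\widehat K$ reflects $K$ and gives the same family of estimators.

### 3.2. Bounds on the risk

Put $d=2\beta+2\gamma+1$, $\tau=\min\{1,\ln r\}$ and $A_0=A(1+x_0^\beta)$.

**Theorem 1.** *Assume [G1]. Suppose that $\gamma>1$ or, more generally, that $xg(x)$ is essentially bounded. Then for all $n$ and $0<h\le\tau$,*
$$
\mathcal R_n[\hat f_h;\mathscr H_{x_0,r}(A,\beta)]\lesssim A(x_0h)^\beta+\frac1{x_0\sqrt{nh^{2\gamma+1}}}+\Big(A_0+\frac1{\tau x_0}\Big)h^{\beta+1}. \tag{3.1}
$$
*In particular, if $h_*=(A_0^2x_0^2n)^{-1/d}$ satisfies $h_*\le\tau\min\{1,A_0x_0\}$, then*
$$
\mathcal R_n[\hat f_{h_*};\mathscr H_{x_0,r}(A,\beta)]\lesssim A_0^{(2\gamma+1)/d}\,(x_0^2n)^{-\beta/d}. \tag{3.2}
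$$
*If the estimator is built from $K(t)e^{-ht}$ in place of $K(t)$, then (3.2) holds whenever $h_*\le\tau$.*

**Remark 1.** Inequality (3.2) is Theorem 1 of [1]. The condition printed there is $h_*<\tau$, which implies ours when $A_0x_0\ge1$. Otherwise (3.1) gives (3.2) under that condition with the extra factor $1/(A_0x_0)$. The difference comes from $f(x_0)$, which the proof in [1] bounds by $A$ although the definition of the class does not.

For the unmodified kernel, some such proviso is necessary. A density that is a positive constant on $[x_0/r,rx_0]$ belongs to the class for every $A$. Its bias is $f(x_0)\big[\int K(t)e^{ht}dt-1\big]$, an entire function of $h$ that is not identically zero. Fix $h<\tau$ where it is nonzero, and let $A\to0$ and $n\to\infty$ with $h_*=h$. The right side of (3.2) tends to zero and the bias does not.

The lower bound uses one more assumption.

**[G1′]** There is $B$ with $\big|\frac{d}{d\omega}\widetilde g(1+i\omega)\big|\le B|\omega|^{-\gamma}$ for all large $|\omega|$.

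**Theorem 2.** *Assume [G1] and [G1′]. For all $x_0>0$ and $A>0$,*
$$
\liminf_{n\to\infty}\ \phi_n^{-1}\,\mathcal R_n^*[\mathscr H_{x_0,r}(A,\beta)]\gtrsim1,\qquad \phi_n=A^{(2\gamma+1)/d}\big(x_0^{2\gamma-1}/n\big)^{\beta/d}.
$$

**Remark 2.** This is Theorem 2 of [1], without its requirements that $\gamma>1/2$ and that $x_0$ exceed a constant. For $h=(A^2x_0^{2\beta+2}n)^{-1/d}$, the first two terms in (3.1) equal $\phi_n$ and the third is $o(\phi_n)$. Thus the bounds match at every $x_0>0$.

## 4. Estimation at zero

### 4.1. Construction of the estimator

**[G3]** There are $p\in[0,1)$, $q\ge0$, $\delta\in(0,1)$ and $c_0,C_0>0$ such that
$$
c_0\,x^{-p}\ln^q(1/x)\le g(x)\le C_0\,x^{-p}\ln^q(1/x),\qquad 0<x<\delta .
$$

Put $s=(1-p)/2$. Since $p+s<1$, we have $\mathbb E\eta^{-s}<\infty$.

**[G4]** The function $\widetilde g$ has no zeros on the line $\operatorname{Re}z=1-s$. The function $a(\omega)=e^{-\omega^2/2}/\widetilde g(1-s-i\omega)$ lies in $L_1\cap L_2$, and $a^{(l)}\in L_2$ for $l=\lceil(q+1)/2\rceil$.

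Fix $m\ge\ell+1$. In our notation the estimator of [1] is
$$
\hat f_h(0)=\frac1n\sum_{k=1}^n\sum_{j=1}^{m+1}\binom{m+1}{j}\frac{(-1)^{j+1}}{jh}\,L\Big(\frac{Y_k}{jh}\Big),\qquad L=e^{-(1-s)^2/2}\,T_sa .
$$

### 4.2. Bounds on the risk

Both bounds are governed by the weight $w(y)=y^{-p}(1+|\ln y|)^{q+\varkappa}$, where $\varkappa=\mathbf 1\{p=0\}$. It satisfies
$$
w(xy)\le w(x)w(y)\quad(x,y>0),\qquad w(xy)\ge x^{-p}w(y)\quad(0<x,y\le1). \tag{4.1}
$$
The function $v$ in (1.1) equals $\mathbf 1_{(0,1]}\star g$, so it is a probability density.

**Lemma 2.** *Assume [G3].*

*(i) We have $v\lesssim w$ on $(0,1]$ and $v\gtrsim w$ on $(0,\delta/2]$.*

*(ii) If a density $f$ satisfies $f\le1$ on $(0,1]$, then $f\star g\lesssim w$ on $(0,\delta)$.*

For $V>0$ put
$$
h_n(V)=\Big[\frac{V(\ln n)^{q+\varkappa}}{A^2n}\Big]^{\frac1{2\beta+1+p}},\qquad
\rho_n(V)=A\,h_n(V)^\beta=A^{\frac{1+p}{2\beta+1+p}}\Big[\frac{V(\ln n)^{q+\varkappa}}{n}\Big]^{\frac\beta{2\beta+1+p}} .
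$$

**Theorem 3.** *Assume [G3] and [G4]. For all $n$ and $h>0$,*
$$
\mathcal R_n[\hat f_h;\bar{\mathscr H}_r(A,\beta,M)]\lesssim Ah^\beta+\sqrt{\frac{M\,w(Mh)}{nh}}+M\Big(\frac hr\Big)^{\beta+1}. \tag{4.2}
$$
*In particular, if $V\ge M^{1-p}$ and $h=h_n(V)$, the risk is $\lesssim\rho_n(V)$ for all large $n$.*

**Theorem 4.** *Assume [G3]. Let $0<\mu\le M$, and suppose that $\mu\le1/r$ or $1\le\mu\le A^{1/(\beta+1)}$. Then*
$$
\liminf_{n\to\infty}\ \rho_n(\mu^{1-p})^{-1}\,\mathcal R_n^*[\bar{\mathscr H}_r(A,\beta,M)]\gtrsim1 .
$$

**Remark 3.**

(i) Let $M\ge1$. Taking $V=M$ gives Theorem 5 of [1]. Taking $\mu=M$ gives Theorem 6 of [1], without its moment assumption [G5]. This choice is allowed when $A\ge M^{\beta+1}$, and the proof in [1] likewise takes $A$ large. The choice $V=M^{1-p}$ makes the two bounds match in $M$, whereas in [1] they do so only for $p=0$.

(ii) For arbitrary $A,M,r$, both bounds of [1] follow with constants that may also depend on $M$ and $r$. Use (4.2) with $h=h_n(M)$, and Theorem 4 with $\mu=\min\{M,1/r\}$.

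(iii) For constants free of $A$ and $M$, the provisos above cannot be omitted.

- If $p>0$, Theorem 4 rules out the upper bound $\rho_n(M)$ as $M\to0$.
- Each $f$ in the class is at most $M_1=1/r+Ar^{\min\{\beta,1\}}$ on $(0,r]$. Our variance bound uses only that $f\le M$ on $(0,1/M]$, so it also holds with $M_1$. For fixed $A$ and $r$, the lower bound therefore cannot grow indefinitely with $M$.
- The threshold for $n$ in Theorem 3 cannot be just $h<\min\{r,1\}$. To see this, apply the argument of Remark 1 to a density that vanishes on $(0,r]$ and has nonzero bias.

## 5. Proofs of main results

In the lower bounds, $c\in(0,1]$ is a small constant chosen at the end. Implied constants do not depend on it until then.

### 5.1. Proof of Theorem 1

1⁰. *Variance.* The variable $\ln\eta$ has density $e^tg(e^t)$ and characteristic function $\widetilde g(1+i\omega)$. If $\gamma>1$, the latter is integrable, so the density is essentially bounded under either hypothesis. The density of $\ln(Y/x_0)=\ln\eta+\ln(X/x_0)$ has the same bound. By (2.3) and [G1],
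$$
\mathbb E L_h^2(Y/x_0)\lesssim\int_0^\infty L_h^2(x)\,\frac{dx}x\lesssim\int_{-\infty}^\infty\frac{(1+|\omega|)^{2\gamma}}{(1+h|\omega|)^{2N}}\,d\omega\lesssim h^{-2\gamma-1}.
$$
This gives the middle term of (3.1).

2⁰. *Bias.* By (2.2) and Fourier inversion, $\mathbb EL_h(x\eta)=h^{-1}K(h^{-1}\ln x)$. Conditioning on $X$ gives
$$
\mathbb E\hat f_h(x_0)=\int_{-1}^1K(t)\,e^{ht}f(x_0e^{ht})\,dt .
$$
Put $e_k(y)=e^y(e^y-1)^k$. For $|t|\le1$, Taylor's formula for $f$ at $x_0$ yields
$$
e^{ht}f(x_0e^{ht})=\sum_{k=0}^\ell\frac{x_0^kf^{(k)}(x_0)}{k!}\,e_k(ht)+O\big(A(x_0h)^\beta\big).
$$
The $e_k$ are fixed smooth functions, so the moment conditions on $K$ give $\int K(t)e_k(ht)\,dt=e_k(0)+O(h^{m+1})$. Here $e_k(0)=\mathbf 1\{k=0\}$ and $m\ge\beta$. Hence
$$
|\mathbb E\hat f_h(x_0)-f(x_0)|\lesssim A(x_0h)^\beta+\big(A_0+f(x_0)\big)h^{\beta+1}. \tag{5.1}
$$
Being a density, $f$ is at most $1/(\tau x_0)$ somewhere in $[x_0,(1+\tau)x_0]\subset[x_0,rx_0]$. Its oscillation on this interval is at most $A_0$. Thus $f(x_0)\le A_0+1/(\tau x_0)$, which proves (3.1). Under the stated condition on $h_*$, each term of (3.1) is $\lesssim A_0h_*^\beta$, and this is (3.2).

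For the kernel $K(t)e^{-ht}$, the first $N$ derivatives are bounded uniformly in $h\le1$, so step 1⁰ is unchanged. In step 2⁰, $e_k(y)$ becomes $(e^y-1)^k$. The term $k=0$ then contributes no error, and $f(x_0)$ drops out of the right side of (5.1). ∎

### 5.2. Proof of Theorem 2

1⁰. *The null hypothesis.* Let $\lambda(x)=1/[x(1+\ln^2x)]$. Modify $\lambda$ on a compact set and normalize, to obtain a smooth density $f_0\gtrsim\lambda$ that is constant on $[1/r,r]$. Since $1+\ln^2(y/\eta)\le2(1+\ln^2y)(1+\ln^2\eta)$,
$$
[f_0\star g](y)\gtrsim\frac1y\,\mathbb E\frac1{1+\ln^2(y/\eta)}\gtrsim\lambda(y). \tag{5.2}
$$
Put $f(x)=x_0^{-1}f_0(x/x_0)$. This density is constant on $I=[x_0/r,rx_0]$.

2⁰. *The perturbation.* Let $\xi$ be smooth, real, even and supported in $\{1\le|\omega|\le2\}$, with $\int\xi=2\pi$. Put $\psi_h=T_1[h\,\xi(h\,\cdot)]$, that is,
$$
\psi_h(x)=\frac1{2\pi}\int\xi(\omega)\,x^{-1-i\omega/h}\,d\omega=\frac1x\,\Psi\Big(\frac{\ln x}h\Big).
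$$
Here $\Psi$ is a Schwartz function with $\Psi(0)=1$ and $\int\Psi=\xi(0)=0$. For $h\le1$, the second expression shows that $\int\psi_h=0$ and $|\psi_h|\lesssim\lambda$. Differentiating the power of $x$ in the first expression shows that $|\psi_h^{(k)}|\lesssim h^{-k}$ on $[1/r,r]$ for $k\le\ell+1$.

Take $h=(A^2x_0^{2\beta+2}n)^{-1/d}$, so that $\phi_n=A(x_0h)^\beta$, and let $\Delta(x)=c\,\phi_n\psi_h(x/x_0)$. For large $n$ we have $|\Delta|\le f$ everywhere, and (2.1) with $\varepsilon=x_0h$ gives $|\Delta|_I\lesssim cA$. Thus $f$ and $f+\Delta$ belong to the class if $c$ is small.

3⁰. *The divergence.* By (2.2), $\psi_h\star g=T_1b$ with $b(\omega)=h\,\xi(h\omega)\,\widetilde g(1+i\omega)$. The function $b$ is supported in $\{1/h\le|\omega|\le2/h\}$. For large $n$, [G1] and [G1′] give $|b|+|b'|\lesssim h^{\gamma+1}$. By (5.2) and (2.3),
$$
\chi^2\lesssim(c\phi_nx_0)^2\int_0^\infty\frac{(T_1b)^2}{\lambda}\,dx=\frac{(c\phi_nx_0)^2}{2\pi}\int\big(|b|^2+|b'|^2\big)\,d\omega\lesssim(c\phi_nx_0)^2h^{2\gamma+1}=\frac{c^2}n .
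$$
Lemma 1 applies for small $c$, and $\Delta(x_0)=c\phi_n$. ∎

### 5.3. Proof of Theorem 3

1⁰. *Variance.* Since $a\in L_1$, we have $L^2(y)\lesssim y^{-2s}=y^{p-1}$. Since $2s-1=-p$ and $q+\varkappa\le2l$, assumption [G4] and (2.3) give $\int L^2w<\infty$.

Suppose first that $f\le1$ on $(0,1]$. Split according to whether $Y\ge\delta$, and use Lemma 2(ii) and (4.1). For every $\varepsilon>0$ this gives
$$
\mathbb EL^2(Y/\varepsilon)\lesssim\varepsilon^{1-p}+\int_0^\delta L^2(y/\varepsilon)\,w(y)\,dy\le\varepsilon^{1-p}+\varepsilon\,w(\varepsilon)\int_0^\infty L^2w\lesssim\varepsilon\,w(\varepsilon).
$$
In general, apply this to $MX$ in place of $X$, with $\varepsilon=jMh$. We obtain $\mathbb EL^2\big(Y/(jh)\big)\lesssim Mh\,w(Mh)$ for $1\le j\le m+1$. This gives the middle term of (4.2).

2⁰. *Bias.* By (2.2) and the Gaussian Fourier integral,
$$
\mathbb EL(x\eta)=\frac1{x\sqrt{2\pi}}\exp\big\{-\tfrac12(\ln x-1+s)^2\big\}.
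$$
This is the density of a lognormal variable $Z$. Conditioning on $X$ gives
$$
f(0)-\mathbb E\hat f_h(0)=\mathbb E\sum_{j=0}^{m+1}(-1)^j\binom{m+1}jf(jhZ).
$$
The sum is a finite difference of order $m+1$, so it annihilates the Taylor polynomial of $f$ of degree $\ell$ at $0$. If $(m+1)hZ\le r$, its modulus is therefore $\lesssim A(hZ)^\beta$. Otherwise its modulus is $\lesssim M\lesssim M(hZ/r)^{\beta+1}$. All moments of $Z$ are finite, and (4.2) follows.

Now let $h=h_n(V)$ with $V\ge M^{1-p}$. For large $n$ we have $1+|\ln(Mh)|\le\ln n$ and $Mh\le Ar^{\beta+1}$. Each term of (4.2) is then at most $Ah^\beta=\rho_n(V)$. ∎

### 5.4. Proof of Theorem 4

1⁰. *The null hypothesis.* Let $u$ be a smooth nonincreasing density on $[0,\infty)$ that is constant on $[0,1]$ and satisfies $|u^{(k)}|\le1/4$ for $0\le k\le\ell+1$. To obtain one, dilate any smooth, compactly supported, nonincreasing density that is constant near $0$. Put
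$$
f_0(x)=\mathbb E\big[\zeta^{-1}u(x/\zeta)\big],\qquad\zeta=\max\{1,\eta\}.
$$
Since $\zeta\ge1$, the density $f_0$ inherits all the listed properties of $u$. Restricting the expectation to $\{\eta\ge t\}$ shows that $f_0(t)\ge u(0)\,v(t)$ for $t>1$.

For $0<\varepsilon\le\delta/2$, inequality (1.1), Lemma 2(i) and (4.1) give
$$
[f_0\star g](\varepsilon t)\ \ge\ \begin{cases}f_0(1)\,v(\varepsilon t)\gtrsim t^{-p}\,w(\varepsilon),&t\le1,\\[2pt] f_0(t)\,v(\varepsilon)\gtrsim v(t)\,w(\varepsilon),&t>1.\end{cases}
$$
Since $p<1$ and $v$ is a density, it follows that
$$
\int_0^\infty\frac{v^2(t)}{[f_0\star g](\varepsilon t)}\,dt\lesssim\frac1{w(\varepsilon)}\Big(\int_0^1t^pw^2(t)\,dt+\int_1^\infty v(t)\,dt\Big)\lesssim\frac1{w(\varepsilon)} . \tag{5.3}
$$

Put $f(x)=\mu f_0(\mu x)$. Then $f\le M/4$ and $|f|_{(0,r]}\le A/2$. Indeed, $f$ is constant on $(0,r]$ if $\mu\le1/r$, and otherwise (2.1) applies with $\varepsilon=1/\mu$ and $B=\mu/4$.

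2⁰. *The perturbation.* Let $\varphi$ be smooth on $[0,\infty)$ and zero on $[1,\infty)$, with $\int\varphi=0$, $\varphi(0)>0$ and $|\varphi^{(k)}|\le1/4$ for $0\le k\le\ell+1$. Take $h=h_n(\mu^{1-p})$ and $\Delta(x)=cAh^\beta\varphi(x/h)$.

For large $n$, (2.1) gives $|\Delta|_{(0,r]}\le A/2$. Also $|\Delta|\le f$ everywhere for large $n$, because $f$ is a positive constant near $0$. Thus $f$ and $f+\Delta$ belong to $\bar{\mathscr H}_r(A,\beta,M)$.

3⁰. *The divergence.* From $|\Delta|\le cAh^\beta\mathbf 1_{[0,h]}$ we get $|[\Delta\star g](y)|\le cAh^\beta v(y/h)$. Substitute $y=ht$ and apply (5.3) with $\varepsilon=\mu h$. For large $n$,
$$
\chi^2\le\frac{c^2A^2h^{2\beta+1}}{\mu}\int_0^\infty\frac{v^2(t)}{[f_0\star g](\mu ht)}\,dt\lesssim\frac{c^2A^2h^{2\beta+1+p}}{\mu^{1-p}\,(1+|\ln(\mu h)|)^{q+\varkappa}}\lesssim\frac{c^2}n ,
$$
where the last step uses $|\ln(\mu h)|\sim(\ln n)/(2\beta+1+p)$. Lemma 1 applies for small $c$, and $\Delta(0)=c\,\varphi(0)\,\rho_n(\mu^{1-p})$. ∎

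## 6. Proofs of auxiliary results

### 6.1. Proof of Lemma 1

Since $\chi^2<\infty$, the law of the sample under $f+\Delta$ has a density $\Lambda$ with respect to its law under $f$. Moreover, $\mathbb E_f\Lambda^2=(1+\chi^2)^n\le e$. Let $\hat f$ be an estimator of $f(x_0)$ with maximal risk $R$. The triangle and Cauchy–Schwarz inequalities give
$$
|\Delta(x_0)|\le\mathbb E_{f+\Delta}\big|\hat f-(f+\Delta)(x_0)\big|+\mathbb E_f\big[\Lambda\,|\hat f-f(x_0)|\big]\le(1+\sqrt e)R\le3R .\qquad∎
$$

### 6.2. Proof of Lemma 2

(i) By [G3], for $y<\delta$ the difference $v(y)-v(\delta)$ is comparable to $J(y)=\int_y^\delta t^{-p-1}\ln^q(1/t)\,dt$. The ratio $J/w$ is continuous on $(0,\delta]$ and positive on $(0,\delta)$. By l'Hôpital's rule, its limit at $0$ is $1/p$ if $p>0$ and $1/(q+1)$ if $p=0$. Both claims follow, since $0\le v\le1/\delta$ on $[\delta,1]$ and $w\ge1$ on $(0,1]$.

(ii) For $y<\delta$ and $x\ge1$, [G3] and (4.1) give $g(y/x)\lesssim w(y)\,w(1/x)\lesssim x\,w(y)$, because $p<1$. Therefore
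$$
[f\star g](y)\le v(y)+\int_1^\infty f(x)\,g(y/x)\,\frac{dx}x\lesssim w(y).\qquad∎
$$
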